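# Decomposable Pseudodistances with Nearly Dimension-Free Maximum Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether decomposability of a pseudodistance forces the contamination bias of its estimator to grow like a power of the dimension. For the mean of a $p$-variate normal law, every minimum $\mathfrak R_\alpha$-estimator has maximum bias at least $0.3\,\varepsilon\sqrt p$ under $\varepsilon$-contamination. We construct decomposable pseudodistances, with bounded losses that are smooth in the parameter, for which the bias is $O(\varepsilon\ln^{5/2}(p/\varepsilon))$. The bound holds on any prescribed ball of means and does not depend on its radius. The estimators are Fisher consistent on all of $\mathbb R^p$ and attain the minimax rate $\varepsilon+\sqrt{p/n}$ up to a power of $\ln n$. They can be made nearly efficient outside a set of means of arbitrarily small measure. For bounded parameter sets, in regression and other models, we obtain the bound $O(\varepsilon\ln^3(1/\varepsilon))$, which does not involve the dimension.

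## 1. Introduction

A pseudodistance is decomposable when its minimization over a model reduces to minimizing the expectation of a loss. It can then be evaluated at the empirical measure without density estimation. Broniatowski, Toma and Vajda (2011) study this class, which contains the density power divergences of Basu et al. (1998). They examine in detail a family $\mathfrak R_\alpha$, also known as the $\gamma$-divergences (Fujisawa and Eguchi (2008)). For the mean of a $p$-variate normal law, they find that the minimum $\mathfrak R_\alpha$-estimators have bounded influence functions and that their efficiency deteriorates as $p$ grows.

The bias under contamination deteriorates too, and this is familiar for estimators that minimize an average loss. The geometric median has bias of order $\varepsilon\sqrt p$ (Lai et al. (2016), Diakonikolas et al. (2016)). Prasad et al. (2019) give a lower bound of this order for smooth convex losses depending on $\|x-\theta\|$; see also Mathieu (2021). Bias of order $\varepsilon$ in every dimension is achieved by Tukey's median and by projection estimators (Chen and Tyler (2002), Adrover and Yohai (2002)). The minimax rate for samples of size $n$ is $\varepsilon+\sqrt{p/n}$ (Chen et al. (2018)). These optimal procedures, however, optimize a worst case over directions rather than a single average.

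It is therefore natural to ask whether the polynomial dependence on $p$ is the price of decomposability. We show that it is not. The definition of a decomposable pseudodistance requires Fisher consistency, but it does not require the loss to be a function of $x-\theta$. Using this freedom, we replace the factor $\sqrt p$ by a power of a logarithm. To our knowledge, no Fisher consistent loss with this property was known.

Several ingredients are classical. The passage from a convex function of the distribution to a loss comes from the theory of proper scoring rules (Gneiting and Raftery (2007)). The link between finitely many scores and convex partitions appears in Lambert et al. (2008). Hierarchies of separated sets are used as in Christ (1990), and optimizing a threshold under a probability constraint is the principle of S-estimation (Rousseeuw and Yohai (1984)). The new step is to arrange the scores so that each one that can win under contamination also wins at a nearby uncontaminated law. This is what reconciles robustness with Fisher consistency.

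Section 2 fixes the notation and bounds from below the bias of the $\mathfrak R_\alpha$ family. Section 3 introduces the new pseudodistances and establishes their limit and robustness properties for the normal mean. Section 4 treats regression models, and Section 5 states the limitations of the results.

## 2. Decomposable pseudodistances and maximum bias

Let $\{P_\theta:\theta\in\Theta\}$ be a model and write $Qf=\int f\,dQ$. All losses below are bounded, so $Q$ may be any probability measure.

**Definition 1** (Broniatowski, Toma and Vajda (2011)). A function $\mathfrak D(P_\theta,Q)\ge0$ is a *pseudodistance* if $\mathfrak D(P_\theta,P_m)=0$ exactly when $\theta=m$. It is *decomposable* if
$$\mathfrak D(P_\theta,Q)=\mathfrak D^0(P_\theta)+\mathfrak D^1(Q)+Q\rho_\theta$$
for some measurable functions $\rho_\theta$.

We absorb $\mathfrak D^0(P_\theta)$ into the loss $\rho_\theta$, and denote by $T(Q)$ the set of minimizers of $\theta\mapsto Q\rho_\theta$. Thus $T(P_m)=\{m\}$. The estimator is any point of $T(P_n)$, where $P_n$ is the empirical measure.

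**Definition 2.** The *maximum bias* at $m$ is
$$B(\varepsilon,m)=\sup\big\{\|\theta-m\|:\ \theta\in T((1-\varepsilon)P_m+\varepsilon H),\ H\text{ a probability measure}\big\}.$$

In the normal mean model $P_\theta=\mathcal N_p(\theta,I)$, $\Theta=\mathbb R^p$, the minimum $\mathfrak R_\alpha$-estimator maximizes $Qh_\theta$, where
$$h_\theta(x)=e^{-\alpha\|x-\theta\|^2/2},\qquad P_mh_\theta=(1+\alpha)^{-p/2}\exp\Big(-\frac{\alpha\|\theta-m\|^2}{2(1+\alpha)}\Big).\tag{2.1}$$
No choice of $\alpha$ removes the factor $\sqrt p$.

**Theorem 1.** *For all $\alpha>0$, $0<\varepsilon<1/2$ and $m\in\mathbb R^p$, the minimum $\mathfrak R_\alpha$-estimator satisfies $B(\varepsilon,m)\ge0.3\,\varepsilon\sqrt p$.*

*Proof.* Take $m=0$ and put $\varepsilon'=\varepsilon/(1-\varepsilon)$, $A=(1+\alpha)^{-p/2}$, $\tau=\alpha/(1+\alpha)$. When $H$ is the point mass at $z$, the criterion is proportional to
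$$Ae^{-\tau\|\theta\|^2/2}+\varepsilon'e^{-\alpha\|\theta-z\|^2/2}.$$
If $A<\varepsilon'$, the maximizers tend to infinity with $z$.

Suppose $A\ge\varepsilon'$ and take $\|z\|=\alpha^{-1/2}$. Since $(1+\alpha)^p\ge p\alpha$, we have $\|z\|\ge A\sqrt p$. A maximizer has the form $sz$ with $0\le s\le1$. If $s\ge1/2$, its norm is at least $\varepsilon'\sqrt p/2$. Otherwise the stationarity equation
$$A\tau s\,e^{-\tau s^2/(2\alpha)}=\varepsilon'\alpha(1-s)e^{-(1-s)^2/2}$$
gives $s\ge\varepsilon'/(2\sqrt e\,A)$. Hence $\|sz\|\ge0.3\,\varepsilon'\sqrt p$. ∎

An infinitesimal analysis suggests that other losses cannot do better. The influence function of a regular Fisher consistent functional satisfies $E[\mathrm{IF}(X)(X-m)^t]=I$ (Hampel et al. (1986)). Taking traces gives $p\le\sqrt p\,\sup_x\|\mathrm{IF}(x)\|$, so the gross error sensitivity is at least $\sqrt p$. This applies to our estimators as well. It concerns only the limit $\varepsilon\to0$ for a fixed loss, however. Our losses will depend on an arbitrarily small resolution $\delta$, and will be nearly optimal for all $\varepsilon\in[\delta,1/4]$.

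## 3. A class of pseudodistances built from finitely many scores

### 3.1. Definitions and a selection property

Let $h_\theta$ be functions with values in $[0,1]$ such that $P_mh_\theta<P_mh_m$ for $\theta\ne m$, as in (2.1). Let $(g_a)_{a\in\mathcal A}$ be a finite family of bounded measurable functions, called *scores*. For $\lambda>0$ put
$$\pi_a(Q)=\frac{e^{\lambda Qg_a}}{\sum_b e^{\lambda Qg_b}}$$
and define
$$\mathfrak G_\lambda(P_\theta,Q)=\sum_a\pi_a(P_\theta)\ln\frac{\pi_a(P_\theta)}{\pi_a(Q)}+\Big(\sup_\vartheta Qh_\vartheta-Qh_\theta\Big).\tag{3.1}$$
Both terms are nonnegative. For $Q=P_m$ both vanish at $\theta=m$, and the second is positive elsewhere. Thus $\mathfrak G_\lambda$ is a pseudodistance. It is decomposable, with
$$\rho_\theta(x)=\sum_a\pi_a(P_\theta)\big[\ln\pi_a(P_\theta)-\lambda g_a(x)\big]-h_\theta(x)\tag{3.2}$$
and $\mathfrak D^1(Q)=\ln\sum_be^{\lambda Qg_b}+\sup_\vartheta Qh_\vartheta$.

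**Definition 3.** Fix $\omega>0$. An index $a$ is *nearly optimal* for $Q$ if $Qg_a\ge\max_bQg_b-\omega$. It is *exposed* at $\theta_a\in\Theta$ if it is the only nearly optimal index for $P_{\theta_a}$.

**Theorem 2.** *There is $\lambda_0$, depending only on $\omega$ and the scores, such that the following holds for $\lambda\ge\lambda_0$. Suppose that an index $a^*$ maximizing $Qg_a$ is exposed at $\theta_{a^*}$. Then, for every $\theta$ with $Q\rho_\theta\le Q\rho_{\theta_{a^*}}$, some index is nearly optimal for both $Q$ and $P_\theta$.*

*Proof.* Put
$$\Gamma=\max_a\sup|g_a|,\qquad \xi=|\mathcal A|e^{-\lambda\omega},\qquad \Delta_a=Qg_{a^*}-Qg_a\in[0,2\Gamma].$$
For any law $Q'$, the indices that are not nearly optimal for $Q'$ have $\pi(Q')$-mass at most $\xi$. By (3.2),
$$0\le\sum_a\pi_a(P_\vartheta)\Delta_a-\big(\lambda^{-1}Q\rho_\vartheta+Qg_{a^*}\big)\le\frac{1+\ln|\mathcal A|}{\lambda}\qquad\text{for all }\vartheta.$$
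At $\vartheta=\theta_{a^*}$ the sum is at most $2\Gamma\xi$. The assumption on $\theta$ therefore gives
$$\sum_a\pi_a(P_\theta)\Delta_a\le2\Gamma\xi+\frac{1+\ln|\mathcal A|}{\lambda}.$$
For large $\lambda$, the right side is below $\omega/2$ and $\xi<1/2$. By Markov's inequality, the indices that are not nearly optimal for $Q$ have $\pi(P_\theta)$-mass below $1/2$. So do those that are not nearly optimal for $P_\theta$. Hence some index belongs to neither set. ∎

### 3.2. Limit properties

Consider the normal mean model with $h_\theta$ given by (2.1).

**Theorem 3.** *Under $P_m$, the minimum $\mathfrak G_\lambda$-estimator $\hat\theta_n$ exists with probability tending to one, and $\sqrt n(\hat\theta_n-m)$ converges in law to $\mathcal N_p(0,V_\lambda(m))$. For Lebesgue almost every $m$,*
$$\lim_{\lambda\to\infty}V_\lambda(m)=\Big(\frac{1+\alpha}{\sqrt{1+2\alpha}}\Big)^{p+2}I,$$
*which is the asymptotic covariance of the minimum $\mathfrak R_\alpha$-estimator.*

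*Proof.* The functions $u_a(\theta)=P_\theta g_a$ are real analytic and have bounded derivatives of each order. Hence $\rho_\theta(x)$ and each of its $\theta$-derivatives are bounded in $(\theta,x)$. The class $\{\rho_\theta\}$ is Glivenko–Cantelli, because $\mathcal A$ is finite and each $h_\theta$ is a mixture of indicators of balls. Moreover,
$$P_m(\rho_\theta-\rho_m)\ge P_m(h_m-h_\theta).$$
By (2.1), the minimum at $m$ is well separated and has a positive definite Hessian $S$. Existence follows. Theorems 5.7 and 5.23 of van der Vaart (1998) give asymptotic normality, with $V_\lambda=S^{-1}(P_m\dot\rho_m\dot\rho_m^{\,t})S^{-1}$.

Write $\pi_a=\pi_a(P_m)$ and $w_a=\nabla u_a(m)-\sum_b\pi_b\nabla u_b(m)$. Differentiation gives
$$\dot\rho_m=\lambda^2\sum_a\pi_aw_a\,(u_a(m)-g_a)-\dot h_m,\qquad S=\lambda^2\sum_a\pi_aw_aw_a^t-P_m\ddot h_m.$$
By analyticity, for $m$ outside a null set, any two of the $u_a$ that agree at $m$ agree everywhere. For such $m$ there is $c>0$ such that $\pi_a=O(e^{-c\lambda})$ when $a$ does not maximize $u_a(m)$, and $w_a=O(e^{-c\lambda})$ when it does. Both sums therefore contribute $O(\lambda^2e^{-c\lambda})$. The remaining terms are those of the minimum $\mathfrak R_\alpha$-estimator. Its covariance is computed in Section 3.3.2 of Broniatowski, Toma and Vajda (2011). ∎

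### 3.3. Nested partitions

The scores will be attached to a tree of points of $\mathbb R^d$ with $k$ levels. Fix $r_k>0$ and put $r_i=2^{k-i}r_k$. For $c\ne c'$, let
$$b_{c,c'}(z)=\frac{\|z-c\|^2-\|z-c'\|^2}{2\|c-c'\|}$$
be the signed distance from $z$ to the bisector of $c$ and $c'$. It is affine in $z$, and $b_{c,c'}(c)=-\|c-c'\|/2$.

Suppose each node $c$ of level 1 comes with a finite convex function $F_c$ such that
$$F_c(c)\le-r_1/2,\qquad F_c(z)\le0\ \Longrightarrow\ \|z-c\|\le r_1.\tag{3.3}$$
The children of a node $c^-$ of level $i-1$ are the points of a maximal $r_i$-separated subset of $\{F_{c^-}\le-r_i/2\}$. For a child $c$ define
$$F_c=\max\Big(F_{c^-},\ \max_{c'\ne c}b_{c,c'}\Big),$$
where $c'$ runs over the children of $c^-$. A node is identified with its path from level 1. Nodes with the same parent are *siblings*, as are all nodes of level 1. A node counts as its own sibling.

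**Lemma 1.** *Every node $c$ of level $i$ satisfies $F_c(c)\le-r_i/2$ and, for all $s\ge0$,*
$$F_c(z)\le s\ \Longrightarrow\ \|z-c\|\le i\,(r_i+2s).\tag{3.4}$$
*In particular, every node of level less than $k$ has a finite nonempty set of children.*

*Proof.* The first claim follows from the choice of the children.

We prove (3.4) for $s=0$ by induction, starting from (3.3). Let $F_c(z)\le0$. Then $F_{c^-}(z)\le0$, so $\|z-c^-\|\le(i-1)r_{i-1}$. By convexity, the midpoint $\tilde z=(z+c^-)/2$ satisfies $F_{c^-}(\tilde z)\le-r_{i-1}/4=-r_i/2$. Hence $\tilde z$ is within $r_i$ of some child of $c^-$. Since $c$ is a child nearest to $z$,
$$\|z-c\|\le\|z-\tilde z\|+r_i\le(i-1)r_i+r_i.$$
For $s>0$, convexity gives $F_c\le0$ at the point $c+\frac{r_i}{r_i+2s}(z-c)$, and the case $s=0$ applies to that point. ∎

Thus relaxing all the inequalities that define a cell by $s$ enlarges the bound on its radius by at most $2ks$, whatever the dimension.

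For a node $c$ of level $i\ge2$ with parent $c^-$, define
$$\ell_c(z)=\frac{\|z-c^-\|^2-\|z-c\|^2}{4kr_i}.$$
This function is affine. By Lemma 1, its gradient has norm $\|c-c^-\|/(2kr_i)\le1$. For $c$ of level 1, define $\ell_c(z)=-\|z-c\|^2/(4kr_1)$. At every level, distinct siblings satisfy
$$\ell_{c'}-\ell_c=\frac{\|c-c'\|}{2kr_i}\,b_{c,c'}.$$
Suppose that $\|c-c'\|\ge r_i$ and $F_c\ge b_{c,c'}$, which is automatic for $i\ge2$. Then, for $s\ge0$,
$$\ell_{c'}(z)-\ell_c(z)\le s\ \Longrightarrow\ b_{c,c'}(z)\le2ks.\tag{3.5}$$
Also, if $c_k$ is the last node of a path through $c$, then $b_{c,c'}(c_k)\le F_{c_k}(c_k)\le-r_k/2$, so
$$\ell_c(c_k)-\ell_{c'}(c_k)\ge\frac{r_k}{4k}\cdot\frac{\|c-c'\|}{r_i}.\tag{3.6}$$

### 3.4. Robustness results for the normal mean

We can now state the main result. The model is $P_\theta=\mathcal N_p(\theta,I)$ with $\Theta=\mathbb R^p$, and $h_\theta$ is given by (2.1).

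**Theorem 4.** *Let $p\ge1$, $M>0$ and $0<\delta\le1/10$, and put $k_0=1+\lceil\log_2(p/\delta^2)\rceil$. There exist a finite family of scores, a number $\lambda_0$, and a class of sets $\mathcal C$ of Vapnik–Chervonenkis dimension at most $p+2$, with the following property.*

*Let $\alpha>0$, $\lambda\ge\lambda_0$, $\|m\|\le M$ and $0\le\varepsilon\le1/4$. If*
$$d_{\mathcal C}(Q,P_m):=\sup_{E\in\mathcal C}|Q(E)-P_m(E)|\le\varepsilon,$$
*then the set $T(Q)$ of minimizers of $\mathfrak G_\lambda(P_\theta,Q)$ is nonempty, and*
$$\|\theta-m\|\le60\,k_0^{5/2}(\varepsilon+\delta)\qquad\text{for all }\theta\in T(Q).$$
*In particular, $B(\varepsilon,m)\le120\,k_0^{5/2}\varepsilon$ for all $\varepsilon\in[\delta,1/4]$ and $\|m\|\le M$.*

The idea is to descend the tree, choosing at level $i$ the sibling $c$ for which $\ell_c$ has the largest median. A score cannot express this choice directly. It can express the largest threshold that some sibling exceeds with probability about $1/2$. But recording that threshold would confine the parameter to a thin slice of the cell, and deeper nodes would no longer be exposed. We therefore set aside one coordinate $y_i$ for each level and apply the threshold to $y_i+\ell_c$. The threshold then restricts only that coordinate.

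*Proof.* **Construction.** Let $k=\min(k_0,p)$ and $d=p-k$. Write $x=(y,z)$ and $\theta=(\mu,\zeta)$ in $\mathbb R^k\times\mathbb R^d$. If $d=0$, take one node at each level, with $\ell_c=0$; all statements about $z$ and $\zeta$ below are then void.

If $d>0$, take $r_k=8k\delta$, so that
$$r_1\ge8kp/\delta\ge80k.$$
Let $\Lambda$ be a maximal $r_1$-separated subset of $\mathbb R^d$. The nodes of level 1 are the points $c\in\Lambda$ with $\|c\|\le M+6r_1$. For these put $F_c=\sup_{c'\in\Lambda\setminus\{c\}}b_{c,c'}$. Then (3.3) holds, and we build the tree of Section 3.3.

For a node $c$ of level $i$, put
$$W_c(x)=y_i+\ell_c(z),\qquad\sigma_c(\theta)=\big(1+\|\nabla\ell_c(\zeta)\|^2\big)^{1/2}.$$
Let $\mathcal C$ consist of the sets $\{W_c\ge t\}$. The functions $W_c-t$ lie in the span of $1,x_1,\dots,x_p,\|z\|^2$, so $\mathcal C$ has VC dimension at most $p+2$.

Put $\gamma=\delta/20$, and let $\Phi$ be the standard normal distribution function. For all $\theta$ and $t$,
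$$\Big|P_\theta(W_c\ge t)-\Phi\Big(\frac{W_c(\theta)-t}{\sigma_c(\theta)}\Big)\Big|\le\gamma.\tag{3.7}$$
Indeed, the left side is zero when $W_c$ is affine. At level 1, $W_c(x)$ differs from its linearization at $\theta$ by $\|z-\zeta\|^2/(4kr_1)$. Conditioning on $z$ bounds the left side by $p/(4kr_1\sqrt{2\pi})\le\gamma$.

The tree is finite, so we can choose a positive integer $J$ such that
$$(J-1)\delta>|W_c(m)|+\sigma_c(m)\quad\text{for all nodes }c\text{ and all }\|m\|\le M.\tag{3.8}$$
An index is a sequence $a=(c_1,j_1,\dots,c_k,j_k)$, where $c_1,\dots,c_k$ is a path in the tree and the $j_i$ are integers in $[-J,J]$. Define
$$f_{c,j}=\mathbf 1\{W_c\ge j\delta\}-\tfrac12,\qquad g_a=\sum_{i=1}^k\kappa^i\gamma^{-j_i}f_{c_i,j_i},$$
where $\kappa=\gamma^{2J+1}/(2k)$, and take $\omega=\kappa^{k+1}$.

Call $a$ *central* if $\|c_1\|\le M+2r_1$ and $|j_i|<J$ for all $i$. Finally, let $\theta_a=(\mu^a,c_k)$, where $\mu^a$ is determined by
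$$W_{c_i}(\theta_a)=(j_i+\tfrac12)\delta,\qquad i=1,\dots,k.$$

**Step 1: inequalities satisfied by nearly optimal indices.** Let $\theta\in\mathbb R^p$ be arbitrary, let $d_{\mathcal C}(Q,P_\theta)\le\varepsilon\le1/4$, and let $a$ be nearly optimal for $Q$. Put $\eta=3(\varepsilon+2\gamma)<1$. We claim that, for each $i$ and each sibling $c$ of $c_i$,
$$W_{c_i}(\theta)\ge j_i\delta-\eta\,\sigma_{c_i}(\theta)\qquad\text{if }j_i>-J,\tag{3.9}$$
$$W_c(\theta)\le(j_i+1)\delta+\eta\,\sigma_c(\theta)\qquad\text{if }j_i<J.\tag{3.10}$$

Compare $a$ with an index that agrees with it at the levels before $i$ and has $(c,j)$ at level $i$. The later levels and the tolerance $\omega$ together contribute at most $k\kappa^{i+1}\gamma^{-J}$. Hence
$$\gamma^{-j}Qf_{c,j}\le\gamma^{-j_i}Qf_{c_i,j_i}+\tfrac12\gamma^{J+1}.$$
Recall that $|f_{c,j}|\le1/2$. Taking $(c,j)=(c_i,j_i-1)$ gives $Qf_{c_i,j_i}\ge-\gamma$. Taking $j=j_i+1$ gives $Qf_{c,j_i+1}\le\gamma$. The claim follows from (3.7), since $\Phi^{-1}(\frac12+u)\le3u$ for $0\le u\le0.3$.

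We record one consequence. Put $D=\|\zeta-c_1\|$. Then
$$\text{if }|j_1|<J\text{ and }D\ge2r_1,\text{ no node }c\text{ of level 1 has }\|\zeta-c\|\le D-r_1.\tag{3.11}$$
For such a node we would have
$$W_c(\theta)-W_{c_1}(\theta)\ge\frac{2D-r_1}{4k}\ge\frac{3D}{8k}.$$
By (3.9) and (3.10), the same difference would be at most $\delta+2(1+D/(2kr_1))\le3+D/(80k)$. These bounds are incompatible because $D\ge160k$.

**Step 2: if $\|\theta\|\le M$ in Step 1, then $a$ is central.** By (3.8), inequality (3.9) excludes $j_i=J$, and (3.10) excludes $j_i=-J$. Some point of $\Lambda$ is within $r_1$ of $\zeta$, and it is a node. Hence (3.11) forces $D<2r_1$, and so $\|c_1\|\le M+2r_1$.

**Step 3: if $a$ is central in Step 1, then, for arbitrary $\theta$,**
$$\|\theta-\theta_a\|\le20\,k^{5/2}(\delta+\eta).\tag{3.12}$$
Suppose first that $D\ge2r_1$. Consider the point of the segment $[c_1,\zeta]$ at distance $2r_1$ from $c_1$, and choose $c\in\Lambda$ within $r_1$ of it. Then $\|c-c_1\|\le3r_1$, so $c$ is a node. Also $\|\zeta-c\|\le D-r_1$, which contradicts (3.11). Thus $D<2r_1$.

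Every $c\in\Lambda$ closer to $\zeta$ than $c_1$ is within $4r_1$ of $c_1$, and is therefore a node. For these nodes, for $c_1$, and for all nodes of level at least 2, we have $\sigma_c(\theta)\le\sqrt2$. For such siblings $c$ of $c_i$, subtracting (3.9) from (3.10) gives
$$\ell_c(\zeta)-\ell_{c_i}(\zeta)\le\delta+3\eta.$$
The remaining points $c\in\Lambda\setminus\{c_1\}$ satisfy $b_{c_1,c}(\zeta)\le0$. By (3.5), $F_{c_k}(\zeta)\le2k(\delta+3\eta)$, and Lemma 1 yields
$$\|\zeta-c_k\|\le12k^2(\delta+\eta).$$

Next, (3.9) and (3.10) with $c=c_i$ give
$$|W_{c_i}(\theta)-W_{c_i}(\theta_a)|\le\delta/2+\sqrt2\,\eta.$$
Each $\ell_{c_i}$ is 1-Lipschitz on the ball of radius $2r_1$ about $c_1$, which contains $\zeta$ and $c_k$. Hence $|\mu_i-\mu_i^a|\le14k^2(\delta+\eta)$. Since $14\sqrt{k+1}\le20\sqrt k$, we obtain (3.12).

**Step 4: every central index $a$ is exposed at $\theta_a$.** Let $a'=(c_i',j_i')_{i\le k}$ be nearly optimal for $P_{\theta_a}$. Step 1 applies with $\varepsilon=0$. Then $\eta=0.3\,\delta$ and $\sqrt2\,\eta<\delta/2$. Assume that $a'$ and $a$ agree at the levels before $i$, so that $c_i$ and $c_i'$ are siblings. Note that $\sigma_{c_i}(\theta_a)\le\sqrt2$.

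If $j_i'<j_i$, then (3.10) for $a'$ with $c=c_i$ gives $(j_i+\frac12)\delta\le j_i\delta+\sqrt2\,\eta$, which is false. Hence $j_i'\ge j_i>-J$, and (3.9) gives
$$W_{c_i'}(\theta_a)\ge j_i'\delta-\eta\,\sigma_{c_i'}(\theta_a).\tag{3.13}$$

Suppose $c_i'\ne c_i$, and put $q=\|c_i-c_i'\|/r_i\ge1$. Then $\sigma_{c_i'}(\theta_a)\le\sqrt2\,q$; at level 1 this follows from $\|c_k-c_1'\|\le2qr_1$. The right side of (3.13) therefore exceeds $(j_i-q/2)\delta$. By (3.6), the left side is at most $(j_i+\frac12-2q)\delta$. This is impossible, so $c_i'=c_i$.

Now (3.13) gives $j_i'<j_i+1$, so $j_i'=j_i$. By induction, $a'=a$.

**Step 5: conclusion.** Let $Q$ and $m$ be as in the theorem. An index $a^*$ maximizing $Qg_a$ is central by Step 2, and hence exposed by Step 4. Take $\lambda_0$ from Theorem 2, and let $\theta$ satisfy $Q\rho_\theta\le Q\rho_{\theta_{a^*}}$.

By Theorem 2, some index $a$ is nearly optimal for both $Q$ and $P_\theta$. It is central by Step 2, applied to $Q$ and $m$. Apply Step 3 to the pair $(Q,m)$ with $\eta=3\varepsilon+0.3\delta$, and to the pair $(P_\theta,\theta)$ with $\eta=0.3\delta$. This gives
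$$\|\theta-m\|\le20k^{5/2}(3\varepsilon+2.6\,\delta)\le60k_0^{5/2}(\varepsilon+\delta).$$
The continuous function $\theta\mapsto Q\rho_\theta$ thus has a nonempty bounded sublevel set. It attains its minimum, and every minimizer satisfies the bound. ∎

Since $Q$ enters the hypothesis only through a VC class, the theorem applies directly to samples.

**Corollary 1.** *There is an absolute constant $C$ such that the following holds. Let $t>0$, $n\ge C(p+t)$ and $\varepsilon\le1/8$, and use the pseudodistance of Theorem 4 with $\delta=\sqrt{p/n}$. Draw $n$ independent observations from $P_m$, where $\|m\|\le M$, and let at most $\varepsilon n$ of them be replaced arbitrarily. Then, with probability at least $1-e^{-t}$,*
$$\|\hat\theta_n-m\|\le C(\ln n)^{5/2}\Big(\varepsilon+\sqrt{\frac{p+t}{n}}\Big).$$

*Proof.* The maximal inequality for VC classes (van der Vaart and Wellner (1996)) and the bounded differences inequality give, with the stated probability,
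$$d_{\mathcal C}(P_n,P_m)\le C'\sqrt{(p+t)/n}$$
for the uncorrupted sample, with $C'$ absolute. The replacements add at most $\varepsilon$. Apply Theorem 4, in which $k_0=1+\lceil\log_2n\rceil$. ∎

The loss in Corollary 1 does not depend on $\varepsilon$. Moreover, Theorem 4 holds for every $\alpha>0$ and every $\lambda\ge\lambda_0$. Choose $\alpha$ small and then $\lambda$ large. By Theorem 3 and Egorov's theorem, the asymptotic covariance is then as close as we wish to the efficient value $I$, outside a subset of $\{\|m\|\le M\}$ of arbitrarily small measure.

## 4. Minimum $\mathfrak G_\lambda$-estimators in regression models

On a bounded parameter set, truncated means can replace the thresholds. The dimension then disappears from the bound, and normality is not needed. In this section $\Theta$ is the closed unit ball of $\mathbb R^p$. We assume that $\theta\mapsto P_\theta$ is continuous in total variation, and that $h_\theta$ is as in Section 3.1 and continuous in $\theta$. Minimizers then exist by compactness.

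**Theorem 5.** *Suppose that a statistic $S$ with values in $\mathbb R^p$ satisfies, for some $K\ge1$,*
$$P_\theta S=\theta,\qquad P_\theta\exp\big(|v^t(S-\theta)|/K\big)\le2\qquad(\theta\in\Theta,\ \|v\|\le1).$$
*For every $0<\delta\le1/10$ there are a finite family of scores and a number $\lambda_0$ with the following property. If $\lambda\ge\lambda_0$, $m\in\Theta$, and $Q$ is within total variation distance $\varepsilon$ of $P_m$, then every $\theta\in T(Q)$ satisfies*
$$\|\theta-m\|\le C_K\big(\delta\ln(1/\delta)+\varepsilon\ln^3(1/\delta)\big),$$
*where $C_K$ depends only on $K$.*

*Proof.* Build the tree of Section 3.3 in $\mathbb R^p$ from the single node $c_1=0$, with
$$F_{c_1}(z)=\|z\|-1,\qquad r_1=1,\qquad k=1+\lceil\log_2(1/\delta)\rceil.$$
Then $\delta/2<r_k\le\delta$, and all nodes lie in $\Theta$. Put
$$\gamma=\frac{r_k}{16k},\qquad L=2+K\ln\frac{2K}{\gamma},\qquad\kappa=\frac{\gamma}{2kL},\qquad\omega=\kappa^{k+1}.$$
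For a node $c$ of level at least 2, let $f_c$ be $\ell_c(S)$ truncated to $[-L,L]$. The function $\ell_c$ is affine, has slope at most 1, and vanishes at a point of $\Theta$. Hence $|\ell_c|\le2$ on $\Theta$, and
$$|P_\theta f_c-\ell_c(\theta)|\le\int_{L-2}^\infty2e^{-u/K}\,du=\gamma.$$
The indices are the paths $a=(c_1,\dots,c_k)$, and the scores are $g_a=\sum_{i=2}^k\kappa^if_{c_i}$.

Let $a$ be nearly optimal for a law $Q$ within total variation distance $\varepsilon$ of $P_\theta$. Changing the path from level $i\ge2$ onwards shows that $Qf_c\le Qf_{c_i}+\gamma$ for every sibling $c$ of $c_i$. Therefore
$$\ell_c(\theta)-\ell_{c_i}(\theta)\le3\gamma+4L\varepsilon.\tag{4.1}$$
Since $F_{c_1}(\theta)\le0$, (3.5) and Lemma 1 give
$$\|\theta-c_k\|\le k\big(r_k+4k(3\gamma+4L\varepsilon)\big)\le2k\delta+16k^2L\varepsilon.\tag{4.2}$$

Every path $a$ is exposed at its last node $c_k$. Indeed, suppose a different path were nearly optimal for $P_{c_k}$, and let $i$ be the first level at which it differs from $a$, with node $c_i'$. Then (4.1) with $\varepsilon=0$ gives $\ell_{c_i}(c_k)-\ell_{c_i'}(c_k)\le3\gamma$. By (3.6), this difference is at least $4\gamma$.

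Now let $\theta\in T(Q)$. By Theorem 2, one path is nearly optimal for both $Q$ and $P_\theta$. Applying (4.2) twice yields
$$\|\theta-m\|\le4k\delta+16k^2L\varepsilon.$$
Finally, $k$ and $L$ are at most $\ln(1/\delta)$ times a constant depending on $K$. ∎

Consider the linear model $Y=\beta^tX+U$, where $X\sim\mathcal N_p(0,I)$ and $U\sim\mathcal N(0,1)$ are independent and $\|\beta\|\le1$. Take $S=XY$ and the $\mathfrak R_\alpha$ criterion with known scale,
$$h_\beta(x,y)=e^{-\alpha(y-\beta^tx)^2/2}.$$
Then $P_\beta S=\beta$. Each $v^tS$ is a product of centered normal variables with variances at most 1 and 2, so $K$ is an absolute constant. Also,
$$P_mh_\beta=\big(1+\alpha+\alpha\|\beta-m\|^2\big)^{-1/2}$$
has its only maximum at $\beta=m$.

For $\varepsilon\le1/10$, Theorem 5 with $\delta=\varepsilon$ gives a decomposable pseudodistance whose maximum bias is at most $C\varepsilon\ln^3(1/\varepsilon)$ in every dimension, including under contamination by leverage points. For comparison, the usual robust regression estimators based only on residuals have maximum bias of order $\sqrt\varepsilon$ (Yohai and Zamar (1997)). Taking $S=x$ gives the same dimension-free bound for a normal mean in the unit ball.

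## 5. Concluding remarks

The results describe what decomposability permits, and they are not a computational proposal. The number of scores is at least exponential in $p$, and the estimators are not translation equivariant.

Two questions remain open. First, the loss in Theorem 4 depends on $M$, although the bound does not, and we do not know whether one loss can achieve such a bound on all of $\mathbb R^p$. Second, we have not proved that any logarithmic factor is necessary. The results match the optimal order $\varepsilon$ only up to these factors.
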